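\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pr}[2]{\langle #1,#2\rangle}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\begin{document}
\title[Backward uniqueness for coagulation--fragmentation]{Backward uniqueness and conditional stability in inverse design for coagulation--fragmentation models with analytic kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether the size distribution of particles that both merge and break determines its own past. We assume that the kernels extend holomorphically to a sector of complex sizes, with suitable growth and nondegeneracy bounds. This covers the Brownian, free-molecular and shear coagulation kernels, alone or combined with self-similar fragmentation at any rate $x^\alpha$, $\alpha\ge0$, with a finite mean number of fragments. For these models we prove that two mass-conserving weak solutions with locally bounded particle number coincide if they agree at one positive time. For the superlinear kernels in our class, the same holds as long as one higher moment stays bounded. The proof shows that the Laplace transform of each such solution is analytic in time. Under uniform moment bounds we also obtain logarithmic stability of the initial datum in a bounded Lipschitz distance. Two explicit test cases show that uniqueness can fail after gelation and that the logarithm cannot in general be replaced by a power.
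\end{abstract}

\maketitle

\section{Introduction}
In aerosols, flocculating suspensions and polymerizing melts, particles merge and break at the same time. The size distribution is often measured, or prescribed, only after the process has run for a while, and one wants to know the distribution from which it came.

Let $f(x,t)$ be the number density of particles of size $x\in\R_+:=(0,\infty)$ at time $t$. The coagulation--fragmentation equation reads
\begin{equation}\label{eq}
\partial_t f=\mathcal C(f)+\A(f),
\end{equation}
where
\begin{align*}
\mathcal C(f)(x)&:=\frac12\int_0^xK(x-y,y)f(x-y)f(y)\dd y-f(x)\int_0^\infty K(x,y)f(y)\dd y,\\
\A(f)(x)&:=\int_x^\infty b(x,y)S(y)f(y)\dd y-S(x)f(x).
\end{align*}
Here $K$ is the coagulation kernel, $S$ is the fragmentation rate, and the daughter distribution $b$ satisfies $\int_0^yxb(x,y)\dd x=y$. For $S=0$ this is Smoluchowski's equation.

The initial value problem has an extensive theory \cite{BLL,FL,Norris}. Work on inverse problems has mostly concerned the identification of the kernels, as in \cite{DET}. Sartor \cite{Sartor} studies optimal control of \eqref{eq} through the coagulation rate. Le, Tran and Nguyen \cite{LTN} reconstruct the initial density of a model with size diffusion from time-dependent boundary measurements.

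Our starting point is the work of Das \cite{Das}, who asks whether a later distribution determines an earlier one. For $K=0$ and a target $f^\ast$, that paper computes an initial datum $f_0$ by applying an adjoint-based gradient method to
\begin{equation}\label{cost}
J(f_0)=\frac12\int_0^\infty\big(f(x,T)-f^\ast(x)\big)^2\dd x .
\end{equation}
It leaves open whether the datum is unique, and whether a small value of $J$ means that one is close to it. We study both questions for the full nonlinear equation.

Existing theory gives backward uniqueness in some special regimes. For bounded kernels, \eqref{eq} is an ordinary differential equation in $L^1$, and analyticity in time goes back to Melzak \cite{Melzak}. For pure coagulation with $K=2$, $x+y$ or $xy$, the Laplace transform solves a closed equation \cite{MP}. The closest general results are those of Banasiak and Lamb \cite{BL} and Banasiak \cite{Ban}. They show that fragmentation generates an analytic semigroup in spaces with a higher moment, and they treat kernels $K$ dominated by a fractional power of $S$. In that regime \eqref{eq} is semilinear parabolic, and analyticity in time follows from standard theory. Outside it, coagulation is no longer a perturbation of lower order. We know of no earlier backward uniqueness theorem in the finite-mass class for the Brownian, free-molecular or shear kernel, even without fragmentation.

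Our approach is to allow particles of complex size. We test \eqref{eq} against functions holomorphic in a sector around $\R_+$, and we split the coagulation operator in two. The first part is no worse than the derivative $x\partial_x$, so it only costs a little of the opening of the sector. The second part removes small particles at a possibly unbounded rate. Together with fragmentation, it has maximal $L^1$ regularity in complex time, with no loss of opening. A majorant series handles both parts at once. The size distribution itself needs no smoothness and no exponential decay.

Testing against analytic functions is Holmgren's idea, and the use of a scale of spaces comes from the abstract Cauchy--Kovalevskaya theorem \cite{Nirenberg,Nishida,Asano}. We also use the parameter trick of Angenent \cite{Angenent} and a weighted norm in the style of Walter \cite{Walter}. Controlling the fragmentation gain by the loss in a higher moment is the mechanism of \cite{BL}. Fournier and Lauren\c{c}ot \cite{FL} used regularity of the kernel and a weak distance to prove forward uniqueness.

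\subsection{Contributions and organization of the work}
The general results assume the hypotheses $H_1$ and $H_2$ of Section~\ref{S2}. These ask that the kernels be holomorphic in a sector and satisfy growth bounds there, with lower bounds where the loss rates are unbounded.
\begin{itemize}
\item Section~\ref{S2} defines mass-conserving weak solutions with locally bounded moments of orders $0$ and $r$, and derives the further integrability we need. One can take $r=1$ for the Brownian, free-molecular and shear kernels.
\item Section~\ref{S3} rewrites \eqref{eq} for complex sizes and proves the maximal regularity estimate.
\item Section~\ref{S4} proves the main result, Theorem~\ref{main}. The Laplace transform of every such solution is analytic in time, and two solutions that agree at one positive time are identical. No relation between the strengths of coagulation and fragmentation is required.
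\item Section~\ref{S5} proves logarithmic stability in a bounded Lipschitz distance, under uniform moment bounds. For a target reachable within these bounds, the value of $J$ controls the error in the initial datum.
\item Section~\ref{S6} shows by explicit examples that uniqueness does not extend past gelation and that no H\"older estimate holds in general for the initial datum.
\end{itemize}
The theorems concern given solutions; for existence we refer to \cite{BLL,FL,Norris}. We make no claim for kernels without a holomorphic extension.

\section{The forward problem}\label{S2}
We work with measures $f(t)$ on $\R_+$. We write $\pr{\mu}{\varphi}=\int\varphi\dd\mu$ and $\M_p(t)=\pr{f(t)}{x^p}$. To include laws such as equal splitting, we describe fragmentation by a finite nonnegative measure $k$ on $(0,1)$ and a function $\beta$, through
\[
S(x)\int_0^x\varphi(y)b(y,x)\dd y=\int_0^1\varphi(\xi x)\beta(x,\xi)\,k(\mathrm d\xi),\qquad S(x)=\int_0^1\xi\beta(x,\xi)\,k(\mathrm d\xi).
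\]
Fix $r\ge1$, $\sigma\in[0,1]$ and $\alpha\ge0$, and put
\[
\Sigma_\theta:=\{z\neq0:|\arg z|<\theta\},\qquad w(z):=1+|z|^r,\qquad \varrho(z):=1+|z|^{-\sigma}+|z|^\alpha .
\]
Throughout we assume the following, for some $\theta_0\in(0,\pi/4]$ and $K_0,c_0>0$.
\begin{enumerate}
\item[$H_1$.] $K$ is symmetric and holomorphic on $\Sigma_{\theta_0}^2$ and nonnegative on $\R_+^2$. For $|y|\le|x|$,
\[
|K(x,y)|\le K_0\frac{|x|}{|y|}\,w(y)\qquad\text{and}\qquad |K(x,y)|\le K_0\big(1+|y|^{-\sigma}\big)w(x).
\]
If $\sigma>0$, then also $K(x,y)\ge c_0\,y^{-\sigma}\min\{1,x\}$ for $0<y\le\min\{1,x\}$.
\item[$H_2$.] $\beta(z,\xi)$ is measurable, holomorphic in $z\in\Sigma_{\theta_0}$, nonnegative for $z\in\R_+$, and $|\beta(z,\xi)|\le K_0(1+|z|^\alpha)$. If $\alpha>0$, then also
\[
\int_0^1\xi(1-\xi)\beta(x,\xi)\,k(\mathrm d\xi)\ge c_0x^\alpha\qquad\text{for }x\ge1 .
\]
\end{enumerate}
The following kernels satisfy $H_1$, and so do their sums.
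\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
Kernel & $K(x,y)$ & $r$ & $\sigma$\\ \hline
Brownian & $(x^{1/3}+y^{1/3})(x^{-1/3}+y^{-1/3})$ & $1$ & $1/3$\\
Free-molecular & $(x^{1/3}+y^{1/3})^2(x^{-1}+y^{-1})^{1/2}$ & $1$ & $1/2$\\
Shear & $(x^{1/3}+y^{1/3})^3$ & $1$ & $0$\\
Power law, $|p|\le p'\le1$ & $x^py^{p'}+x^{p'}y^p$ & $\max\{1,p+p'\}$ & $\max\{0,-p\}$\\ \hline
\end{tabular}
\end{center}
Hypothesis $H_2$ holds for $\beta=S_0z^\alpha$ with $S_0>0$ and any finite $k$ with $\int\xi\,k(\mathrm d\xi)=1$. No regularity of $k$ is needed. Pure coagulation is the case $\beta=0$, $\alpha=0$. Pure fragmentation is the case $K=0$, $\sigma=0$, $r=1$.

For a test function $\varphi$ set
\[
\Delta\varphi(x,y):=\varphi(x+y)-\varphi(x)-\varphi(y),\qquad
\A^\ast\varphi(x):=\int_0^1\big[\varphi(\xi x)-\xi\varphi(x)\big]\beta(x,\xi)\,k(\mathrm d\xi).
\]

\begin{defn}\label{def}
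Let $I$ be $(0,T]$ or $[0,T]$. A \emph{solution} of \eqref{eq} on $I$ is a vaguely continuous family $(f(t))_{t\in I}$ of nonnegative measures on $\R_+$ such that
\begin{enumerate}
\item[i.] $\M_1$ is constant, and $\M_0+\M_r$ is bounded on compact subsets of $I$;
\item[ii.] for $t_1<t_2$ in $I$ and every Lipschitz $\varphi$ on $[0,\infty)$ with bounded support and $\varphi(0)=0$,
\begin{equation}\label{weak}
\pr{f(t_2)-f(t_1)}{\varphi}=\int_{t_1}^{t_2}\Big(\tfrac12\pr{f\otimes f}{K\Delta\varphi}+\pr{f}{\A^\ast\varphi}\Big)\dd t,
\end{equation}
with absolutely convergent integrals.
\end{enumerate}
\end{defn}

\subsection{Splitting of the coagulation term}
Define
\[
D\varphi(x,y):=\varphi(x+y)-\frac{x\varphi(x)+y\varphi(y)}{x+y},\qquad R(x,y):=\frac{xK(x,y)}{x+y},\qquad a_\mu(y):=\pr{\mu}{R(\cdot,y)}.
\]
Then $K\Delta\varphi=KD\varphi-R(y,x)\varphi(x)-R(x,y)\varphi(y)$, so
\begin{equation}\label{split}
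\tfrac12\pr{f\otimes f}{K\Delta\varphi}=\tfrac12\pr{f\otimes f}{KD\varphi}-\pr{f}{a_f\varphi}.
\end{equation}
For $M\ge1$ let $\K_M$ be the set of nonnegative measures $\mu$ with
\[
\pr\mu w\le M,\qquad \pr{\mu}{\min\{1,x\}}\ge1/M .
\]
The positive constants $C$ and $c$ may depend on the kernels, and on $M$ when it is present.

\begin{Lemma}\label{kernel}
\begin{enumerate}
\item[(a)] $|R(x,y)|\le Cw(x)(1+|y|^{-\sigma})$ on $\Sigma_{\theta_0}^2$.
\item[(b)] If $\varphi$ is locally Lipschitz on $\R_+$ and $|\varphi|+x|\varphi'|\le w$, then $|KD\varphi|\le Cw(x)w(y)$ on $\R_+^2$.
\item[(c)] If $0<\theta'<\theta\le\theta_0$ and $\varphi$ is holomorphic on $\Sigma_\theta$ with $|\varphi|\le w$, then
\[
|KD\varphi|\le\frac{C}{\theta-\theta'}\,w(x)w(y)\qquad\text{on }\Sigma_{\theta'}^2 .
\]
\item[(d)] If $\mu\in\K_M$, then $1+a_\mu(y)\ge c(1+y^{-\sigma})$ on $\R_+$.
\end{enumerate}
\end{Lemma}

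\begin{proof}
Since $\theta_0\le\pi/4$, we have $|x+y|\ge\max\{|x|,|y|\}$ on $\Sigma_{\theta_0}^2$. Thus (a) follows from the second bound in $H_1$ when $|y|\le|x|$, and from the first bound and symmetry when $|x|\le|y|$.

For (b) and (c) we may assume $|y|\le|x|$. Write
\[
D\varphi=\int_x^{x+y}\varphi'(z)\dd z+\frac{y}{x+y}\big(\varphi(x)-\varphi(y)\big).
\]
On the segment of integration, $|x|\le|z|\le2|x|$. In case (b) this gives $|D\varphi|\le Cw(x)|y|/|x|$, and the first bound in $H_1$ applies. In case (c) the segment lies in $\Sigma_{\theta'}$, where Cauchy's estimate gives $|z\varphi'(z)|\le Cw(z)/(\theta-\theta')$. We conclude in the same way.

Assertion (d) is clear if $\sigma=0$ or $y>1/(2M^2)$. Otherwise
\[
a_\mu(y)\ge\frac{c_0}2y^{-\sigma}\int_{[y,\infty)}\min\{1,x\}\,\mu(\mathrm dx)\ge\frac{c_0}2y^{-\sigma}\Big(\frac1M-yM\Big)\ge\frac{c_0}{4M}y^{-\sigma}.\qedhere
\]
\end{proof}

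\subsection{A priori estimates of the moments}
Let $f$ be a solution and $I_0\subset I$ a compact interval. In this subsection the constants may also depend on $\sup_{I_0}\pr fw$. Let $h\ge0$ be a smooth nondecreasing function on $\R_+$ with $xh'\le Ch$ and $xh\le Cw$.

Put $\varphi_L(x)=xh(\min\{x,L\})$. Then $\varphi_L-h(L)x$ is an admissible test function. Since mass is conserved, \eqref{weak} holds for $\varphi_L$. For $y\le x$ we have $0\le\Delta\varphi_L\le Cyh(x)$, and so $K\Delta\varphi_L\le Cw(y)\,xh(x)$. Moreover $-\A^\ast\varphi_L$ is nonnegative, and for $x\le L$ it equals
\[
\mathcal D_h(x):=x\int_0^1\xi\big[h(x)-h(\xi x)\big]\beta(x,\xi)\,k(\mathrm d\xi).
\]
Letting $L\to\infty$, we obtain for $t_1<t_2$ in $I_0$
\begin{equation}\label{mom}
\pr{f(t_2)}{xh}+\int_{t_1}^{t_2}\pr f{\mathcal D_h}\dd t\le\pr{f(t_1)}{xh}+C\int_{t_1}^{t_2}\pr f{xh}\dd t .
\end{equation}

\begin{Proposition}\label{creation}
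Let $r=1$ and $\alpha>0$. For every solution on $(0,T]$, the moment $\M_{5/4}$ is bounded on compact subsets of $(0,T]$.
\end{Proposition}

\begin{proof}
For $n\ge1$ take $h(x)=1-(1+x/n)^{-\alpha}$. By concavity, $xh'\le h$ and $h(x)-h(\xi x)\ge(1-\xi)xh'(x)$. For $x\ge\sqrt n$, hypothesis $H_2$ therefore gives
\[
\mathcal D_h(x)\ge c_0x^{2+\alpha}h'(x)=c_0\alpha\,x\Big(\frac{nx}{n+x}\Big)^\alpha\frac{x}{n+x}\ge cn^{\alpha/2}xh(x).
\]
For $x<\sqrt n$ we have $h\le\alpha n^{-1/2}$. Hence $\mathcal D_h\ge cn^{\alpha/2}x(h-\alpha n^{-1/2})$ on all of $\R_+$. By \eqref{mom}, the function $Y(t)=\pr{f(t)}{xh}\le\M_1$ satisfies
\[
Y'\le CY-cn^{\alpha/2}\big(Y-\alpha n^{-1/2}\M_1\big)
\]
in integrated form on every subinterval of $[t_1,T]$, with constants independent of $n$. For large $n$ it follows that
\[
(1-2^{-\alpha})\int_{(n,\infty)}x\,f(t,\mathrm dx)\le Y(t)\le\M_1\Big(e^{-cn^{\alpha/2}(t-t_1)/2}+2\alpha n^{-1/2}\Big).
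\]
The mass beyond $n$ is thus $O(n^{-1/2})$, uniformly for $t\in[2t_1,T]$. This bounds $\M_{5/4}$ there.
\end{proof}

Hypothesis $H_1$ remains true when $r$ is increased. For solutions on $(0,T]$ we may therefore assume
\begin{equation}\label{standing}
r>1\quad\text{or}\quad\alpha=0 .
\end{equation}
We assume \eqref{standing} in all the remaining lemmas and propositions. The theorems do not require it.

\begin{Proposition}\label{integr}
Let $f\neq0$ be a solution on $I$ and let $I_0\subset I$ be a compact interval. Then there is $M$ such that $f(t)\in\K_M$ for all $t\in I_0$, and
\[
\int_{I_0}\pr{f(t)}{w\varrho}\dd t<\infty .
\]
Moreover \eqref{weak} holds for every locally Lipschitz $\varphi$ on $\R_+$ with $|\varphi|+x|\varphi'|\le Cw$.
\end{Proposition}

\begin{proof}
If $\alpha>0$, take $h=x^{r-1}$ in \eqref{mom}. Since $1-\xi^{r-1}\ge\min\{1,r-1\}(1-\xi)$, we have $\mathcal D_h\ge cx^{r+\alpha}$ for $x\ge1$. Hence $\pr f{(1+x^\alpha)w}$ is integrable on $I_0$. For $\alpha=0$ this is obvious.

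Let $\varphi$ be as in the statement. The functions $\varphi(x)\min\{1,nx\}\min\{1,(2-x/L)_+\}$ are admissible. They obey the same type of bound as $\varphi$, uniformly in $n$ and $L$, and their images under $\A^\ast$ are bounded by $C(1+x^\alpha)w$. We let $L\to\infty$ by dominated convergence, using \eqref{split}, Lemma~\ref{kernel}(a),(b) and $\sigma\le1$. This gives \eqref{weak} for $\varphi(x)\min\{1,nx\}$.

The choice $\varphi=1$, $n=1$ shows that $\pr{f(t)}{\min\{1,x\}}$ is continuous in $t$. It is positive because $\M_1>0$. So $f(t)\in\K_M$ on $I_0$ for some $M$.

Next take $\varphi=1$ and let $n\to\infty$. Every term except the one containing $a_f$ stays bounded. By monotone convergence $\pr f{a_f}$ is integrable on $I_0$, and by Lemma~\ref{kernel}(d) so is $\M_{-\sigma}$. This proves the integrability of $\pr f{w\varrho}$. For general $\varphi$ we can now let $n\to\infty$ by dominated convergence.
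\end{proof}

\section{Derivation of the equation for complex sizes}\label{S3}
Let $0<\theta\le\theta_0$. For a weight $\omega\in\{w,w\varrho\}$, let $\mathcal H_\theta(\omega)$ be the Banach space of holomorphic functions on $\Sigma_\theta$ with finite norm $\sup|\varphi|/\omega$. We define
\begin{align*}
E_\theta&:=\text{the closed linear span of }\{\delta_z:z\in\Sigma_\theta\}\text{ in }\mathcal H_\theta(w)^\ast,\\
F_\theta&:=\text{the closed linear span of }\{\delta_z:z\in\Sigma_\theta\}\text{ in }\mathcal H_\theta(w\varrho)^\ast .
\end{align*}
These are weighted versions of the usual predual of $H^\infty$; see \cite{Mujica}. We need three elementary facts.
\begin{itemize}
\item By Cauchy's estimates, $z\mapsto\delta_z$ is holomorphic with values in either space. Hence both spaces are separable, and each continuous linear form $\ell$ on them is the pairing with the test function $\varphi(z)=\ell(\delta_z)$.
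\item The rule $\delta_z\mapsto\delta_z$ defines contractions $F_\theta\to E_\theta$, $E_{\theta'}\to E_\theta$ and $F_{\theta'}\to F_\theta$ for $\theta'<\theta$. We omit them from the notation. They commute with all the operators below.
\item A measure $\mu\ge0$ on $\R_+$ is identified with the Bochner integral $\int\delta_x\,\mu(\mathrm dx)$. Then $\|\mu\|_{E_\theta}\le\pr\mu w$ and $\|\mu\|_{F_\theta}\le\pr\mu{w\varrho}$.
\end{itemize}

A holomorphic function $q$ acts by multiplication, $q\delta_z=q(z)\delta_z$. We also set
\begin{gather*}
Q(\delta_x,\delta_y):=\frac{K(x,y)}2\Big(\delta_{x+y}-\frac{x\delta_x+y\delta_y}{x+y}\Big),\qquad
B(\delta_x,\delta_y):=R(x,y)\delta_y,\\
G\delta_z:=\int_0^1\delta_{\xi z}\,\beta(z,\xi)\,k(\mathrm d\xi).
\end{gather*}

\begin{Lemma}\label{ops}
These formulas define a symmetric bilinear map $Q$, a bilinear map $B$ and a linear map $G$. For $0<\theta'<\theta\le\theta_0$, with $C$ independent of the angles,
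\begin{gather}
\|Q(u,v)\|_{E_\theta}\le\frac C{\theta-\theta'}\|u\|_{E_{\theta'}}\|v\|_{E_{\theta'}},\label{Q}\\
\|B(u,v)\|_{E_\theta}\le C\|u\|_{E_\theta}\|v\|_{F_\theta},\qquad \|Gv\|_{E_\theta}+\|Sv\|_{E_\theta}\le C\|v\|_{F_\theta}.\label{B}
\end{gather}
\end{Lemma}

\begin{proof}
Let $u=\sum_iu_i\delta_{x_i}$ and $v=\sum_jv_j\delta_{y_j}$ be finite sums, and let $\varphi$ be in the unit ball of $\mathcal H_\theta(w)$. Put $\Psi=\frac12KD\varphi$. By Lemma~\ref{kernel}(c), the holomorphic function $x\mapsto\sum_jv_j\Psi(x,y_j)$ is bounded on $\Sigma_{\theta'}$ by $C(\theta-\theta')^{-1}\|v\|_{E_{\theta'}}w(x)$. Pairing it with $u$ gives \eqref{Q}. The same argument with $\Psi=R(x,y)\varphi(y)$ and Lemma~\ref{kernel}(a) gives the bound on $B$. Finally, $S\varphi$ and $z\mapsto\pr{G\delta_z}\varphi$ are holomorphic and bounded by $Cw\varrho$. The maps extend by density.
\end{proof}

Note that $B(\mu,v)=a_\mu v$ for a measure $\mu$. By \eqref{split}, equation \eqref{eq} takes the form
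\begin{equation}\label{abs}
u'=\mathcal N(u):=Q(u,u)-B(u,u)+Gu-Su .
\end{equation}

\begin{defn}
Let $0<\theta<\theta_0$. A \emph{$\theta$-solution} on a compact interval $I_0$ is a function $u\in C(I_0;E_\theta)\cap L^1(I_0;F_\theta)$ that satisfies the integrated form of \eqref{abs} in $E_\vartheta$ for every $\vartheta\in(\theta,\theta_0]$.
\end{defn}

\begin{Lemma}\label{embed}
A solution on $I$ is a $\theta$-solution on every compact interval $I_0\subset I$, for every $\theta\in(0,\theta_0)$.
\end{Lemma}

\begin{proof}
The map $t\mapsto f(t)$ is weakly measurable, hence strongly measurable by Pettis' theorem. By Proposition~\ref{integr} it lies in $L^\infty(I_0;E_\theta)\cap L^1(I_0;F_\theta)$ for every $\theta$. Lemma~\ref{ops} then gives $\mathcal N(f)\in L^1(I_0;E_\theta)$ for every $\theta$. Each $\varphi\in\mathcal H_\theta(w)$ satisfies $|\varphi|+x|\varphi'|\le C_\varphi w$ on $\R_+$, so \eqref{weak} holds for it. This is the integrated form of \eqref{abs} in $E_\theta$, and continuity in time follows.
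\end{proof}

\subsection{Maximal regularity in complex time}
We freeze the coagulation loss rate at a nonnegative measure and combine it with fragmentation. Let $Z_\theta(\tau)$ be the space of $u\in L^1(0,\tau;F_\theta)$ with $u'\in L^1(0,\tau;E_\theta)$.

\begin{Lemma}\label{maxreg}
For each $M$ there are $\theta_\ast\in(0,\theta_0)$, $\psi\in(0,\pi/4)$ and $\Lambda,C\ge1$ with the following property. Let $\mu\in\K_M$, $0<\theta\le\theta_\ast$, $\zeta\in\Sigma_\psi$ and $\tau>0$, and put
\[
A_\mu:=\Lambda+S+a_\mu-G .
\]
For $u_0\in E_\theta$ and $h\in L^1(0,\tau;E_\theta)$, the problem $u'+\zeta A_\mu u=h$, $u(0)=u_0$, has a unique solution in $Z_\theta(\tau)$. It satisfies
\begin{equation}\label{MR}
\sup_{[0,\tau]}\|u\|_{E_\theta}+|\zeta|\int_0^\tau\|u\|_{F_\theta}\dd s\le C\Big(\|u_0\|_{E_\theta}+\int_0^\tau\|h\|_{E_\theta}\dd s\Big),
\end{equation}
and the solution operator is holomorphic in $\zeta$.
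\end{Lemma}

\begin{proof}
\emph{Step 1: pointwise bounds.} Put
\[
q=\Lambda+S+a_\mu,\qquad \Gamma(z)=\int_0^1w(\xi z)|\beta(z,\xi)|\,k(\mathrm d\xi).
\]
We first choose $\Lambda\ge1$ and $\epsilon\in(0,1/3)$ so that $\Gamma\le(1-3\epsilon)qw$ on $\R_+$. If $\alpha=0$, then $\Gamma\le Cw$ and a large $\Lambda$ suffices. If $\alpha>0$, then $r>1$, and for $x\ge1$ hypothesis $H_2$ gives
\[
c_0x^\alpha\le S(x)\le Cx^\alpha,\qquad\Gamma(x)\le Cx^\alpha+x^r\big(S(x)-cx^\alpha\big).
\]
So $\Gamma\le(1-3\epsilon)Sw$ for small $\epsilon$ and large $x$. A large $\Lambda$ covers the remaining bounded range.

By Lemma~\ref{kernel}(a),(d) and $H_2$, we have $q\ge c\varrho$ on $\R_+$ and $|q|\le C\varrho$ on $\Sigma_{\theta_0}$. For $z\in\Sigma_\theta$ with $\theta\le\theta_0/2$, Cauchy's estimates along the arc from $|z|$ to $z$ give
\[
|q(z)-q(|z|)|+|\beta(z,\xi)-\beta(|z|,\xi)|\le C\theta\varrho(z)\le C\theta\,q(|z|).
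\]
We can therefore fix $\theta_\ast$ and $\psi$ so small that, on $\Sigma_{\theta_\ast}$ and for $\zeta\in\Sigma_\psi$,
\begin{equation}\label{sector}
c\varrho\le|q|\le C\varrho,\qquad\Gamma\le(1-2\epsilon)|q|w,\qquad\operatorname{Re}(\zeta q)\ge(1-\epsilon)|\zeta||q| .
\end{equation}

\emph{Step 2: the loss terms.} By \eqref{sector}, multiplication by $q$ is an isomorphism from $F_\theta$ onto $E_\theta$, with bounds independent of $\theta$. Multiplication by $e^{-s\zeta q}$ is a contraction semigroup on both spaces. It is strongly continuous, as one checks on Dirac masses, and it maps $E_\theta$ boundedly into $F_\theta$ for $s>0$. Letting $s\to0$ shows in particular that the map $F_\theta\to E_\theta$ is injective.

Let $v$ be a finite combination of Dirac masses, and let $s\mapsto\varphi_s$ be a step function with values in the unit ball of $\mathcal H_\theta(w)$. By \eqref{sector}, the holomorphic function $|\zeta|\int_0^\infty qe^{-s\zeta q}\varphi_s\dd s$ is bounded by $w/(1-\epsilon)$. Pair it with $v$ and take the supremum over step functions. This gives
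\[
|\zeta|\int_0^\infty\|qe^{-s\zeta q}v\|_{E_\theta}\dd s\le\frac{\|v\|_{E_\theta}}{1-\epsilon},
\]
which extends to all $v\in E_\theta$ by density. By Duhamel's formula and Fubini's theorem, the problem $u'+\zeta qu=h$, $u(0)=u_0$, has a unique solution in $Z_\theta(\tau)$, and
\[
\max\Big\{\sup_{[0,\tau]}\|u\|_{E_\theta},\ (1-\epsilon)|\zeta|\int_0^\tau\|qu\|_{E_\theta}\dd s\Big\}\le\|u_0\|_{E_\theta}+\int_0^\tau\|h\|_{E_\theta}\dd s .
\]

\emph{Step 3: the gain term.} The second bound in \eqref{sector} implies $\|Gv\|_{E_\theta}\le(1-2\epsilon)\|qv\|_{E_\theta}$. Since $(1-2\epsilon)/(1-\epsilon)<1$, the term $\zeta Gu$ can be added by a Neumann series. This proves existence, uniqueness and \eqref{MR}. The isomorphism $u\mapsto(u'+\zeta A_\mu u,u(0))$ is affine in $\zeta$, so its inverse is holomorphic in $\zeta$.
\end{proof}

\section{Analyticity in time and backward uniqueness}\label{S4}
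In this section $\theta_\ast$, $\psi$ and $\Lambda$ are the constants that Lemma~\ref{maxreg} associates with $M$.

\subsection{Existence of holomorphic solutions}
\begin{Proposition}\label{exist}
For each $M$ there are $c_1,C>0$ with the following property. Let $\mu\in\K_M$, let $1+\pr\mu{w\varrho}\le P<\infty$, and let $0<\theta\le\theta_\ast$. Then there is a holomorphic map
\[
U:\{\zeta\in\Sigma_\psi:|\zeta|<c_1\theta/P\}\to E_\theta,\qquad\|U\|_{E_\theta}\le M+1 .
\]
With $U(0):=\mu$, it is a $\theta$-solution on $[0,\tau]$ for each $0<\tau<c_1\theta/P$, and
\begin{equation}\label{UF}
\int_0^\tau\|U(t)\|_{F_\theta}\dd t\le CP\tau/\theta .
\end{equation}
\end{Proposition}

\begin{proof}
We solve $u'=\zeta\mathcal N(u)$, $u(0)=\mu$, on $[0,1]$, with $\zeta\in\Sigma_\psi$ as a parameter. For $u=\mu+v$ the equation reads
\begin{equation}\label{veq}
v'+\zeta A_\mu v=\zeta\big[\mathcal N(\mu)+\Lambda v-B(v,\mu)+2Q(\mu,v)+Q(v,v)-B(v,v)\big].
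\end{equation}
Put $v_0=\mu$. For $n\ge1$ define $v_n$ by $v_n'+\zeta A_\mu v_n=\zeta h_n$ and $v_n(0)=0$, where $h_1=\mathcal N(\mu)$ and
\[
h_n=\Lambda v_{n-1}-B(v_{n-1},\mu)+\sum_{\substack{i+j=n-1\\ i,j\ge0}}Q(v_i,v_j)-\sum_{\substack{i+j=n\\ i,j\ge1}}B(v_i,v_j),\qquad n\ge2 .
\]
By Lemmas~\ref{ops} and~\ref{maxreg} and induction, $v_n$ is defined in $Z_\theta(1)$ for every $\theta\in(0,\theta_\ast]$, consistently in $\theta$, and is holomorphic in $\zeta$. Uniqueness in Lemma~\ref{maxreg} also gives, by induction,
\begin{equation}\label{scale}
v_n(s;\lambda\zeta)=v_n(\lambda s;\zeta),\qquad0<\lambda\le1 .
\end{equation}

Let $\gamma_0=1$ and
\[
\gamma_n=C_1\Big(\sum_{\substack{i+j=n-1\\ i,j\ge0}}\gamma_i\gamma_j+\sum_{\substack{i+j=n\\ i,j\ge1}}\gamma_i\gamma_j\Big),\qquad n\ge1 .
\]
We claim that, for a large $C_1=C_1(M)$ and all $n\ge1$, $s\in[0,1]$ and $\theta\in(0,\theta_\ast]$,
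\begin{equation}\label{claim}
\sup_{[0,s]}\|v_n\|_{E_\theta}+|\zeta|\int_0^s\|v_n\|_{F_\theta}\le\gamma_nX^n,\qquad X:=\frac{P|\zeta|s}\theta .
\end{equation}
For $n=1$ this follows from \eqref{MR} and $\|h_1\|_{E_\theta}\le CP/\theta$. Let $n\ge2$ and assume the claim for smaller indices. Since $\theta<1$, estimate \eqref{B} gives
\[
|\zeta|\int_0^s\|\Lambda v_{n-1}-B(v_{n-1},\mu)\|_{E_\theta}\le C\gamma_{n-1}X^n .
\]
For $i+j=n$ with $i,j\ge1$ it gives
\[
|\zeta|\int_0^s\|B(v_i,v_j)\|_{E_\theta}\le C\sup_{[0,s]}\|v_i\|_{E_\theta}\cdot|\zeta|\int_0^s\|v_j\|_{F_\theta}\le C\gamma_i\gamma_jX^n .
\]
For $i+j=n-1$ we use \eqref{Q} with $\theta'=n\theta/(n+1)$, together with $\|v_0\|_{E_{\theta'}}\le M$:
\begin{align*}
|\zeta|\int_0^s\|Q(v_i,v_j)\|_{E_\theta}
&\le\frac{C(n+1)}\theta\gamma_i\gamma_j|\zeta|\int_0^s\Big(\frac{P|\zeta|s'}{\theta'}\Big)^{n-1}\dd s'\\
&\le C\Big(1+\frac1n\Big)^n\gamma_i\gamma_jX^n\le Ce\,\gamma_i\gamma_jX^n .
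\end{align*}
The constants do not depend on $n$ or $\theta$. Summing and applying \eqref{MR} on $[0,s]$ proves \eqref{claim}.

The series $Y(X)=\sum_{n\ge1}\gamma_nX^n$ is the unique formal solution of
\[
Y=C_1\big(X(1+Y)^2+Y^2\big),\qquad Y(0)=0 .
\]
By the analytic implicit function theorem it converges near $0$. Choose $c_1$ so that $Y(X)\le CX\le1$ on $[0,c_1]$.

For $|\zeta|<c_1\theta/P$, the series $v=\sum_{n\ge1}v_n$ converges absolutely in $C([0,1];E_\theta)$, uniformly in $\zeta$, and also in $L^1(0,1;F_\theta)$. By Lemma~\ref{ops} its sum solves \eqref{veq} in $E_\vartheta$ for each $\vartheta>\theta$. Set $U(\zeta)=\mu+v(1;\zeta)$. This map is holomorphic and bounded by $M+1$. By \eqref{scale}, $U(\tau s)=\mu+v(s;\tau)$. Hence $U$ is a $\theta$-solution on $[0,\tau]$, and \eqref{UF} follows from \eqref{claim}.
\end{proof}

\subsection{Continuous dependence on the data}
\begin{Proposition}\label{depend}
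For each $M$ and $0<\theta\le\theta_\ast/3$ there are $\eta,C>0$, depending on $M$ and $\theta$, with the following property. Let $u$ and $v$ be $\theta$-solutions on $[0,\tau]$, both bounded by $M+1$ in $E_\theta$. Assume that $u(0)=\mu\in\K_M$ and
\begin{equation}\label{small}
\int_0^\tau\big(1+\|u\|_{F_\theta}+\|v\|_{F_\theta}\big)\dd t\le\eta .
\end{equation}
Then $\sup_{[0,\tau]}\|u-v\|_{E_{3\theta}}\le C\|u(0)-v(0)\|_{E_\theta}$.
\end{Proposition}

\begin{proof}
Equation \eqref{abs} and Lemma~\ref{ops} give $\|u(t)-\mu\|_{E_{2\theta}}\le C\eta$. For $\vartheta\in[2\theta,3\theta]$, the difference $d=u-v$ lies in $Z_\vartheta(\tau)$ and solves
\[
d'+A_\mu d=\Lambda d-B(u-\mu,d)-B(d,v)+Q(u+v,d).
\]
Apply \eqref{MR} on $[0,t]$ with $\zeta=1$. By \eqref{B} and \eqref{small}, the first three terms on the right contribute at most
\[
C\eta\Big(\sup_{[0,t]}\|d\|_{E_\vartheta}+\int_0^t\|d\|_{F_\vartheta}\dd s\Big).
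\]
For small $\eta$ this is absorbed by the left side of \eqref{MR}. Thus
\begin{equation}\label{dest}
\|d(t)\|_{E_\vartheta}\le C\|d(0)\|_{E_\theta}+C\int_0^t\|Q(u+v,d)\|_{E_\vartheta}\dd s .
\end{equation}

For $L>0$ let $\Phi$ be the supremum of $(\vartheta-2\theta-Lt)\|d(t)\|_{E_\vartheta}$ over $t\in[0,\tau]$ and $2\theta+Lt<\vartheta\le3\theta$. It is finite. Fix such a pair $(t,\vartheta)$ and put $\ell(s)=\vartheta-2\theta-Ls$ for $s\le t$. At the angle $\vartheta'=\vartheta-\ell(s)/2$ we have $\|d(s)\|_{E_{\vartheta'}}\le2\Phi/\ell(s)$. By \eqref{Q}, the integral in \eqref{dest} is at most
\[
C\Phi\int_0^t\frac{\mathrm ds}{\ell(s)^2}\le\frac{C\Phi}{L\,\ell(t)} .
\]
Multiplying \eqref{dest} by $\ell(t)$ gives $\Phi\le C\|d(0)\|_{E_\theta}+C\Phi/L$. Choose $L=2C$, and then decrease $\eta$ so that $L\eta\le\theta/2$. Since $\tau\le\eta$, the choice $\vartheta=3\theta$ gives the result.
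\end{proof}

\subsection{Backward uniqueness}
\begin{Theorem}[Analyticity and backward uniqueness]\label{main}
Assume $H_1$ and $H_2$ with some $r\ge1$. Let $f$ and $g$ be solutions on $(0,T]$ in the sense of Definition~\ref{def}.
\begin{enumerate}
\item[(a)] If $\varphi$ is holomorphic on some sector $\Sigma_\vartheta$ and $|\varphi|\le C(1+|z|^r)$ there, then $t\mapsto\pr{f(t)}\varphi$ is real analytic on $(0,T)$. This applies to the moments $\M_p$, $0\le p\le r$, and to the Laplace transform.
\item[(b)] If $f(t_1)=g(t_1)$ for one $t_1\in(0,T]$, then $f=g$ on $(0,T]$. In particular, if $f$ and $g$ have vague limits as $t\downarrow0$, these initial data are equal.
\end{enumerate}
\end{Theorem}

\begin{proof}
A solution that vanishes at one time vanishes identically, by mass conservation. So we may assume $f,g\neq0$. By Proposition~\ref{creation} we may also assume \eqref{standing}.

(a) Fix $t_\ast\in(0,T]$ and put $I_0=[t_\ast/2,T]$. By Proposition~\ref{integr}, $f$ and $g$ stay in some $\K_M$ on $I_0$, and
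\[
P(t):=1+\pr{f(t)+g(t)}{w\varrho}
\]
is integrable there. Fix $0<\theta\le\theta_\ast/9$. Since $(t_\ast-t)^{-1}$ is not integrable at $t_\ast$,
\[
\liminf_{t\uparrow t_\ast}\,(t_\ast-t)P(t)=0 .
\]
We can therefore choose $t_0<t_\ast$ in $I_0$ such that, with $\tau=2(t_\ast-t_0)$, both $\tau P(t_0)$ and $\int_{I_0\cap[t_0,t_0+\tau]}P\dd t$ are as small as we wish.

Let $U_f$ and $U_g$ be given by Proposition~\ref{exist} for the data $f(t_0)$ and $g(t_0)$, with $P=P(t_0)$. Their common domain contains $(0,\tau]$. By \eqref{UF} and the choice of $t_0$, condition \eqref{small} holds in each use of Proposition~\ref{depend} below. That proposition and Lemma~\ref{embed} give
\begin{equation}\label{ident}
f(t)=U_f(t-t_0),\quad g(t)=U_g(t-t_0)\quad\text{in }E_{3\theta},\qquad t_0\le t\le\min\{t_0+\tau,T\}.
\end{equation}
Taking $3\theta\le\vartheta$ proves analyticity near each $t_\ast<T$.

(b) Suppose first that $t_1=T$, and use the construction above with $t_\ast=T$. The restrictions of $U_f$ and $U_g$ to $[\tau/2,\tau]$ are $3\theta$-solutions. By \eqref{ident}, both start in $E_{3\theta}$ from $f(T)=g(T)\in\K_M$. Proposition~\ref{depend}, with $3\theta$ in place of $\theta$, shows that they agree in $E_{9\theta}$ on $[\tau/2,\tau]$.

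Let $p>0$. The function $e^{-pz}$ is bounded on $\Sigma_{\theta_0}$. The holomorphic function $\zeta\mapsto\pr{U_f(\zeta)-U_g(\zeta)}{e^{-pz}}$ vanishes on $[\tau/2,\tau]$, and hence identically. By \eqref{ident}, $\pr{f(t)-g(t)}{e^{-px}}=0$ on $(t_0,T]$. By (a), this holds on all of $(0,T]$. A finite measure is determined by its Laplace transform, so $f=g$.

If $t_1<T$, the case just treated gives $f=g$ on $(0,t_1]$. Part (a) and vague continuity extend the equality to $(0,T]$.
\end{proof}

When $r=1$, the theorem asks nothing of the weak solutions beyond mass conservation and a locally bounded particle number. It also shows that a nonstationary solution cannot reach a stationary solution of the same class in finite time.

\section{Stability of the inverse design problem}\label{S5}
We compare measures in the bounded Lipschitz distance for the variable $\log x$,
\[
\dist(\mu,\nu):=\sup\big\{|\pr{\mu-\nu}\varphi|:\ |\varphi|+x|\varphi'|\le1\big\}.
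\]
It is at most the total variation norm of $\mu-\nu$. For $N\ge1$, the admissible class $\mathcal S_N$ consists of the solutions on $[0,T]$ with
\[
\M_1\ge1/N,\qquad\sup_{0\le t\le T}\big(\M_{-\sigma}(t)+\M_{r+\alpha+1}(t)\big)\le N .
\]

\begin{Theorem}[Conditional stability]\label{stab}
Assume $H_1$ and $H_2$. There are $C,c,m,\kappa>0$, depending only on the kernels, $N$ and $T$, with the following property. If $f,g\in\mathcal S_N$ and $\dist(f(T),g(T))\le\varepsilon$ with $0<\varepsilon\le1/2$, then
\begin{equation}\label{log}
\sup_{0\le t\le T}\dist(f(t),g(t))\le C|\log\varepsilon|^{-\kappa}.
\end{equation}
Moreover, for every $\varphi$ holomorphic on $\Sigma_{\theta_0}$ with $|\varphi|\le1+|z|^r$,
\begin{equation}\label{holder}
|\pr{f(t)-g(t)}\varphi|\le C\varepsilon^{\,ct^m},\qquad0<t\le T .
\end{equation}
\end{Theorem}

\begin{proof}
We apply the preceding sections with $r+1/2$ in place of $r$. Then \eqref{standing} holds, and $w=1+|z|^{r+1/2}$. On $\mathcal S_N$, both $\pr{f(t)}{w\varrho}$ and $\M_2$ are uniformly bounded. Since
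\[
\M_1\le L\pr f{\min\{1,x\}}+\M_2/L\qquad\text{for }L\ge1,
\]
all values of $f$ and $g$ lie in one set $\K_M$ with $M=M(N)$. Put $\theta=\theta_\ast/9$. Cutting off test functions between $L$ and $2L$, and then optimizing in $L$, gives
\begin{equation}\label{data}
\|f(T)-g(T)\|_{E_\theta}\le C\inf_{L\ge1}\big(L^{r+1/2}\varepsilon+L^{-1/2}\big)\le C\varepsilon^c .
\end{equation}

\emph{Step 1: a common complex domain.} Fix a small $\tau\in(0,T)$, depending only on the kernels, $N$ and $T$, and put $V=\{\zeta\in\Sigma_\psi:|\zeta|<2\tau\}$. By Propositions~\ref{exist} and~\ref{depend}, for each $t_0\in[0,T-\tau/2]$ the solutions $f$ and $g$ extend holomorphically to $t_0+V$. The extensions are bounded by $M+1$ in $E_{3\theta}$.

The sets $t_0+V$ are convex and symmetric about the real axis. If two of them meet, their intersection is connected and contains a subinterval of $(0,T)$. The extensions therefore agree on overlaps, and they define holomorphic maps on
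\[
\Omega:=\bigcup_{0\le t_0\le T-\tau/2}(t_0+V).
\]
On the segment $I_1=[T,T+\tau]\subset\Omega$ they are $3\theta$-solutions. By Proposition~\ref{depend} and \eqref{data}, they differ there by at most $C\varepsilon^c$ in $E_{9\theta}$.

\emph{Step 2: propagation of smallness.} Let $\varphi$ be as in \eqref{holder}. The holomorphic function $\pr{f(\zeta)-g(\zeta)}\varphi$ is bounded by $C$ on $\Omega$ and by $C\varepsilon^c$ on $I_1$. By the two-constants theorem \cite{Ransford}, it is bounded by $C\varepsilon^{c\varpi(\zeta)}$, where $\varpi$ is the harmonic measure of $I_1$ in the domain $\Omega\setminus I_1$.

The function $\varpi$ is positive and harmonic, and $\varpi(t)\to1$ as $t\uparrow T$. For small $t>0$, the disc with centre $t$ and radius $t\sin\psi$ lies in $\Omega\setminus I_1$. Harnack's inequality then gives $|\varpi'(t)|\le m\varpi(t)/t$ with $m=2/\sin\psi$. Hence $\varpi(t)\ge ct^m$ on $(0,T)$, which proves \eqref{holder}.

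\emph{Step 3: Lipschitz test functions.} Let $|\varphi|+x|\varphi'|\le1$. For $\delta>0$ put
\[
\varphi_\delta(z)=\frac1{\sqrt{2\pi}\,\delta}\int_\R\varphi(e^s)\exp\Big(-\frac{(\log z-s)^2}{2\delta^2}\Big)\dd s .
\]
Then $|\varphi-\varphi_\delta|\le\delta$ on $\R_+$, and $\varphi_\delta$ is holomorphic on $\Sigma_{\theta_0}$ with $|\varphi_\delta|\le e^{1/\delta^2}$. By \eqref{holder},
\[
\dist(f(t),g(t))\le C\delta+C\exp\big(\delta^{-2}-ct^m|\log\varepsilon|\big).
\]
Choose $\delta$ by $c\,\delta^{m+2}|\log\varepsilon|=2$. We may assume $\delta<T$, since otherwise \eqref{log} is trivial. For $t\ge\delta$ the right side is at most $C\delta$. By Proposition~\ref{integr} and Lemma~\ref{kernel}, $\dist(f(t),f(s))\le C|t-s|$, and likewise for $g$. So the bound $C\delta$ also holds for $t<\delta$. This proves \eqref{log} with $\kappa=1/(m+2)$.
\end{proof}

\begin{Corollary}
Assume $H_1$ and $H_2$, and let the target be $f^\ast=g(T)$ for some $g\in\mathcal S_N$. Let $f\in\mathcal S_N$ have initial datum $f_0$, and suppose that $f(T)-f^\ast$ has a square integrable density. If the cost \eqref{cost} vanishes, then $f_0=g(0)$. If $0<J(f_0)\le1/2$, then
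\[
\dist(f_0,g(0))\le C|\log J(f_0)|^{-\kappa}.
\]
In particular, the initial data of every minimizing sequence for $J$ in $\mathcal S_N$ converge to $g(0)$ in this distance.
\end{Corollary}

\begin{proof}
Split the $L^1$ norm of $f(T)-f^\ast$ at $x=L$. The Cauchy--Schwarz inequality and the mass bound give $\dist(f(T),f^\ast)\le\sqrt{2LJ}+C/L$ for all $L>0$. Hence $\dist(f(T),f^\ast)\le CJ^{1/3}$. For small $J$ we apply Theorem~\ref{stab}, and otherwise the estimate is trivial.
\end{proof}

\section{Test cases}\label{S6}
Two classical exact solutions mark the limits of these results.

\subsection{Test Case I (Loss of uniqueness through gelation)}
Let $K=xy$ and $S=0$, so that $H_1$ holds with $r=2$ and $\sigma=0$. For $\lambda>0$, the known global solution with datum $\lambda\delta_1$ (see \cite{LT,NZ}) is
\[
f_\lambda(t)=\frac1t\sum_{n\ge1}\frac{n^{n-2}}{n!}\big(se^{-s}\big)^n\delta_n,\qquad s=\min\{\lambda t,1\}.
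\]
It satisfies \eqref{weak} at all times. For $t<1/\lambda$ it has $\M_1=\lambda$ and $\M_2=\lambda/(1-\lambda t)$, so Theorem~\ref{main} applies on $(0,T]$ whenever $T<1/\lambda$. From the gelation time $1/\lambda$ on, the formula no longer depends on $\lambda$. Thus $f_1(t)\neq f_2(t)$ for $t<1$, while $f_1(t)=f_2(t)$ for $t\ge1$. Condition i of Definition~\ref{def} therefore cannot be omitted from Theorem~\ref{main}.

\subsection{Test Case II (Necessity of the logarithm)}
Let $K=0$, $S(x)=x$ and $b(x,y)=2/y$. This model was solved in \cite{ZM} and is the first benchmark of \cite{Das}. Here $r=\alpha=1$ and $\sigma=0$. The function $W(x,t)=\int(y-x)_+f(t,\mathrm dy)$ satisfies $\partial_tW=-xW$, so
\[
f(t)=\partial_x^2\big(e^{-tx}W(x,0)\big).
\]
For $L\ge1$ take
\[
f(0)=\delta_1+L^{-3}(\delta_L+\delta_{3L}),\qquad g(0)=\delta_1+2L^{-3}\delta_{2L}.
\]
The third moment decreases and $\M_0'=\M_1$, so $f,g\in\mathcal S_N$ with $N$ independent of $L$. The two functions $W(\cdot,0)$ differ by a tent function of height $L^{-2}$ supported in $[L,3L]$. Consequently
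\[
\dist(f(T),g(T))\le Ce^{-TL},\qquad\dist(f(0),g(0))\ge cL^{-3}.
\]
For this model \eqref{log} fails for every $\kappa>3$, and no H\"older estimate holds at $t=0$. We do not claim that the exponent $\kappa$ in Theorem~\ref{stab} is optimal.

\end{document}
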